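# The Price of Categorization under Non-Extrapolating Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject sorts a finite set of objects into categories and predicts a new object's outcome by the average past outcome in its category. This paper asks how much she loses relative to a Bayesian. Noise is Gaussian. The prior is any centered Gaussian prior, flat in the overall level, under which the Bayesian never predicts outside the range of her data. The main result is that Bayesian prediction is then exactly the average prediction of a population of categorizers, each of whom splits at most one category per observation and never merges any. With independently drawn objects, the expected error of a single such categorizer, net of irreducible noise, is at most $2+\frac32\min\{s,\sqrt{2s}\}$ times the Bayesian's at every sample size $n$, where $s$ is the signal-to-noise ratio. For any $s$ the factor can be replaced by $2+\varepsilon$, at the cost of an additive term of order $1/n$ that depends on $\varepsilon$, $s$ and a covering number. Among categorizations formed without looking at outcomes, neither the constant 2 nor the order $\sqrt s$ in the first bound can be improved.

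*Keywords:* Categorization; Bayesian Learning; Prediction; Spanning Forests.
*JEL codes:* C11, C14, D83.

## 1 Introduction

Economics has two standard descriptions of how experience becomes a forecast. A Bayesian holds a prior over environments, and lets each observation affect her beliefs about every related object. A categorizer puts borrowers in rating classes, or stocks in styles, and keeps one average per class. She treats all objects in a class alike and ignores whatever happened just across its boundary. The second description is often used to explain departures from the first (Fryer and Jackson (2008)).

Mohlin (2011, 2014) showed that coarse categories can predict better than fine ones, since they pool more observations. This explains which categories to use, given that one categorizes. It leaves open whether categorizing is a good way to predict. Mohlin (2011, section 4.4) raises this question and points out that categories save on storage and updating. To weigh these savings one needs to know how much accuracy is given up.

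In this paper I bound that loss, taking as benchmark a Bayesian with the correct prior. The set of objects is finite but otherwise arbitrary. Each outcome is the object's unknown mean plus Gaussian noise. The overall level of the means is unknown, and their differences are jointly Gaussian with mean zero. The one further assumption is that the Bayesian does not extrapolate: her prediction always lies between the lowest and the highest outcome she has seen. Brownian motion and nested random effects satisfy this assumption. So does the maximum entropy prior of anyone who knows only upper bounds on the expected squared differences between objects. None of these priors gives positive probability to two objects having the same mean, so there are no true categories to discover.

The main result has two parts. First, there is a random *splitting rule* that starts with one category and divides at most one category after each observation. After every history, the average prediction of subjects who follow this rule equals the Bayesian prediction. Among the Gaussian priors just described, such a representation exists if and only if the prior is non-extrapolating.

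Second, a single subject who follows the rule has about twice the Bayesian's error, net of irreducible noise. If her $n$ observations have exactly the population frequencies, her expected error is twice the Bayesian's minus $\sigma^2/n$, where $\sigma^2$ is the noise variance. If objects are drawn independently, the ratio is at most $2+\frac32\min\{s,\sqrt{2s}\}$, where $s$ is the signal-to-noise ratio. This bound does not involve the sample size, the number of objects, their frequencies, or any notion of dimension. For categorizations that do not depend on outcomes, its limit as $s\to0$ and its order of growth as $s\to\infty$ are both best possible. A categorization fixed before any data arrive achieves the factor $\min\{2+8s,3+s\}$.

The construction uses random spanning forests. That averages over such forests reproduce a standard graph smoother is due to Pilavcı et al. (2021). What is added here is the comparison with the Bayesian's error, the sharp out-of-sample bounds, and the sequential representation.

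Section 2 sets up the model, section 3 states the results, and section 4 interprets them. Earlier work is discussed in section 5, and section 6 concludes. The proofs are collected in section 7.

## 2 Model

### 2.1 Subject and Objects

Let $X$ be a finite set of at least two objects. In period $t$ the subject meets an object $x_t$, drawn independently from a distribution $p$ with full support. Its outcome is

$$y_t=\mu(x_t)+\epsilon_t .$$

The $\epsilon_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The objects, the noise terms and the function $\mu$ are mutually independent. A *data base* is a sequence $(x_t,y_t)_{t\le n}$ with $n\ge1$, and $m(x)$ is the number of times $x$ occurs in it. For a function $q$ on $X$, write $q(A)=\sum_{x\in A}q(x)$.

Throughout, a *Gaussian prior* is an improper density on $\mu\in\mathbb R^X$ proportional to $\exp(-\frac12\mu^\top L\mu)$, where $L$ is symmetric and positive semidefinite, and its null space consists of the constant vectors. Equivalently, $\mu$ is an unknown constant with a flat prior, plus a $N(0,\Gamma)$ vector, where $\Gamma$ is the pseudoinverse of $L$. Define

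$$r(x,x')=\mathbb E\left[(\mu(x)-\mu(x'))^2\right],\qquad s=\max_{x,x'}\frac{r(x,x')}{\sigma^2}.$$

Thus $r$ measures dissimilarity and $s$ is the *signal-to-noise ratio*. The *covering number* $N(\delta)$ is the least number of sets into which $X$ can be partitioned so that $r\le\delta\sigma^2$ within each set.

### 2.2 Categories and Prediction

A *categorization* $C$ is a partition of $X$. It has $|C|$ categories, and $C_x$ denotes the category containing $x$. As in Mohlin (2011), the prediction for $x$ is

$$\hat y^C(x)=\frac1{m(C_x)}\sum_{t:\,x_t\in C_x}y_t$$

if $m(C_x)>0$, and the mean of all $n$ outcomes otherwise.

For a nonzero $q:X\to[0,\infty)$, let $Q=\operatorname{diag}(q)$ and $G_q=(L+Q)^{-1}$. With $q=m/\sigma^2$, the posterior of $\mu$ is Gaussian with covariance $G_q$ and mean

$$\hat y^B(x)=\frac1{\sigma^2}\sum_{t=1}^nG_q(x,x_t)\,y_t. \tag{1}$$

**Definition 1** *A Gaussian prior is **non-extrapolating** if $\min_t y_t\le\hat y^B(x)\le\max_t y_t$ for every data base and every $x$.*

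### 2.3 Prediction Error and Optimality

The *error* of a prediction rule $\hat y$ based on $n$ observations is

$$\mathbb E\sum_xp(x)\,(\hat y(x)-\mu(x))^2 .$$

The expectation is over $\mu$, the data base, and any randomization. This is the expected squared error in predicting $y_{n+1}$, less the irreducible $\sigma^2$. Subtracting $\sigma^2$ makes multiplicative comparisons more demanding.

All rules considered shift one for one when a constant is added to all outcomes, so their errors do not depend on the level of $\mu$. With a flat level, $\hat y^B(x)-y_1$ is the conditional expectation of $\mu(x)-y_1$ given the objects and the differences $y_t-y_1$. Hence the Bayesian rule is the best of all such rules, linear or not. Given the objects, its error at $x$ is $G_q(x,x)$.

Let $B_n$ be the Bayesian's error and $\mathcal E_n(C)$ the error of a fixed categorization. An *ex ante optimal* categorization attains

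$$\mathcal E_n^*=\min_C\mathcal E_n(C).$$

Mohlin lets the categorization be tailored to the true $\mu$. Such tailoring can only lower the error, so the upper bounds below also hold for it on average over $\mu$. (I do not impose his technical restriction on relative category sizes.)

## 3 Results

### 3.1 Preliminary Results

The first lemma describes the priors covered. Entropy refers to the differential entropy of the differences $(\mu(x)-\mu(x_0))_{x\ne x_0}$, for a fixed $x_0$.

**Lemma 1** *For a Gaussian prior the following are equivalent.*

***(a)*** *It is non-extrapolating.*

***(b)*** *There are weights $c_{xx'}\ge0$ such that $\mu^\top L\mu=\sum_{\{x,x'\}}c_{xx'}(\mu(x)-\mu(x'))^2$.*

***(c)*** *For some positive bounds $\rho(x,x')$, it maximizes entropy among all distributions with $r(x,x')\le\rho(x,x')$ for all $x\ne x'$.*

*Moreover, for any positive bounds the entropy maximizer is a Gaussian prior of this kind.*

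The equivalence of (b) and (c) is a known convex duality (see Röttger et al. (2023)). The pairs with $c_{xx'}>0$ form a connected graph, which I call the *network*. A path gives Brownian motion sampled at arbitrary points, the prior of Callander (2011). A complete graph with equal weights gives independent object effects. Definition 1 is inherited by subsets of $X$, so one may also observe only the leaves of a tree, which gives nested random effects. The graph priors of Kemp and Tenenbaum (2009), with an unknown level added, are obtained by leaving one vertex of a network unobserved.

For the rest of section 3.1 the prior is non-extrapolating. A *forest* $F$ is a set of edges of the network with no cycle. Its components, including isolated objects, form a categorization $C(F)$.

**Definition 2** *For a nonzero $q\ge0$, draw a forest with probability proportional to*

$$\prod_{e\in F}c_e\prod_{A\in C(F)}q(A). \tag{2}$$

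*The distribution of $C(F)$ is denoted $\nu_q$.*

This is the forest measure studied by Avena and Gaudillière (2013), and it can be sampled by the random walk algorithm of Wilson (1996). The first product favors categories held together by strong links. The second favors categories with much data, and rules out those with none.

Define the within-category variation and the Bayesian's effective number of parameters by

$$D_A=\frac1{2q(A)}\sum_{x,x'\in A}q(x)q(x')r(x,x'),\qquad D(C)=\sum_{A\in C}D_A,\qquad d(q)=\sum_xq(x)G_q(x,x).$$

**Lemma 2** *Let $C\sim\nu_q$.*

***(a)*** *$\mathbb E\left[\mathbf 1\{x'\in C_x\}/q(C_x)\right]\le G_q(x,x')$, with equality if $q(x')>0$.*

***(b)*** *$\mathbb E|C|=d(q)$.*

***(c)*** *$\mathbb E\,D(C)=d(q)-1$.*

Parts (a) and (b) are known (see Pilavcı et al. (2021)). Part (c) is the source of the factor two. A categorizer pays $|C|$ for estimating category means and $D(C)$ for pooling unlike objects. Under $\nu_q$ these two costs are balanced on every network, and each is about equal to the Bayesian's entire cost $d(q)$.

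**Lemma 3** *Let $q'$ be obtained by increasing one coordinate of a nonzero $q\ge0$. Then $C\sim\nu_q$ and $C'\sim\nu_{q'}$ can be drawn jointly so that $C'$ either equals $C$ or is obtained by splitting one category of $C$ in two.*

### 3.2 Ex Ante Categorizations

Consider first categories that are fixed before anything is observed.

**Proposition 1** *Let the prior be Gaussian and non-extrapolating.*

***(a)*** *For every $n$,*
$$B_n\le\mathcal E_n^*\le\min\{2+8s,\;3+s\}\,B_n .$$

***(b)*** *For every $\varepsilon>0$ there are $\delta>0$, depending only on $\varepsilon$ and $s$, and $K$, depending only on $\varepsilon$, $s$ and $N(\delta)$, such that for every $n$*
$$\mathcal E_n^*\le(2+\varepsilon)B_n+K\sigma^2/n .$$

***(c)*** *There is a random sequence of categorizations $C^1,C^2,\dots$, independent of the data, such that each refines the previous one and $\mathbb E\,\mathcal E_n(C^n)\le(3+s)B_n$ for every $n$.*

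Part (b) is useful when $X$ is a fine grid in a compact metric space on which $r$ is continuous. Then $s$ and $N(\delta)$ are bounded independently of the grid. Whenever $nB_n\to\infty$ along a sequence of such grids, the limiting ratio is at most 2, whatever the fixed noise level. Part (c) says that one random taxonomy serves every level of experience.

### 3.3 Ex Post Categorizations

Now let the categories respond to the objects encountered. The next two propositions are the main result.

**Proposition 2** ***(a)*** *Let the prior be Gaussian and non-extrapolating. There is a random updating rule, the **splitting rule**, which sets $C^1=\{X\}$ and draws $C^{n+1}$ on the basis of $C^n$ and $x_1,\dots,x_{n+1}$ only, such that for every sequence of objects and every $n$:*

1. *$C^{n+1}$ equals $C^n$ or is obtained by splitting one of its categories in two.*
2. *Every category of $C^n$ contains one of the first $n$ observations.*
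3. *$C^n$ has distribution $\nu_{m/\sigma^2}$, regardless of the order of the observations.*
4. *For all outcomes $y_1,\dots,y_n$ and all $x\in X$, the expectation of $\hat y^{C^n}(x)$ over the rule's randomization is $\hat y^B(x)$.*

***(b)*** *For any other Gaussian prior there is a data base at which no distribution over categorizations has expected prediction $\hat y^B$.*

Let $\mathcal E_n^S$ be the error of one subject who follows the splitting rule. Call a data base *representative* if $m=np$.

**Proposition 3** *Let the prior be Gaussian and non-extrapolating.*

***(a)*** *Conditional on objects that make the data base representative, the errors $\mathcal E^S$ of the splitting rule and $B$ of the Bayesian satisfy*
$$\mathcal E^S=2B-\sigma^2/n .$$

***(b)*** *Unconditionally, for every $n$,*
$$\mathcal E_n^S\le\left(2+\tfrac32\min\{s,\sqrt{2s}\}\right)B_n .$$

***(c)*** *For every $n$ and every $\varepsilon\in(0,1]$,*
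$$\mathcal E_n^S\le(2+3\varepsilon)B_n+\frac{5s\,N(\varepsilon/16)^2}{\varepsilon}\cdot\frac{\sigma^2}n .$$

Part (a) follows quickly from lemma 2. In parts (b) and (c) the data base may be far from representative, and most objects may never have been seen. The proof exploits the product form (2). Deleting one observation multiplies the probability of a categorization by a factor that depends only on the size of that observation's category. Out-of-sample errors can therefore be expressed through in-sample variation, to which lemma 2 applies.

### 3.4 Sharpness

A categorization procedure is *outcome-blind* if its choice, possibly random, depends on the data base only through $x_1,\dots,x_n$. It may use $L$, $p$ and $\sigma$. Ex ante categorizations and the splitting rule are outcome-blind.

**Proposition 4** ***(a)*** *For every $\eta>0$ there are $X$, $p$, $n$ and a non-extrapolating prior with $s<\eta$ such that every outcome-blind procedure has error at least $(2-\eta)B_n$.*

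***(b)*** *For every integer $k\ge2$ there are $X$, $p$, $n$ and a non-extrapolating prior with $s=2k^2$ such that every outcome-blind procedure has error at least $\frac{\sqrt s}{75}B_n$.*

Thus the worst-case price of outcome-blind categorization tends to exactly 2 as $s\to0$, and is of order $\sqrt s$ as $s\to\infty$. The next example shows that non-extrapolation cannot simply be dropped.

**Example 1** Let $X=\{1/n,2/n,\dots,1\}$, with $p$ uniform, $\sigma=1$, and each object observed once. Let $\mu(x)=a+bx+u(x)$, where $a$ is the level, $b\sim N(0,1)$, and the $u(x)\sim N(0,1/n)$ are independent of $b$ and of each other. The least squares line has error at most $3/n$, so $B\le3/n$. Any $j$ grid points have variance at least $(j^2-1)/(12n^2)$. By convexity, a fixed categorization with $k$ categories therefore has error at least $(k^{-2}-n^{-2})/12+k/n$. The ratio to $B$ is at least of order $n^{1/3}$, although $s$ stays bounded.

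### 3.5 Extensions

#### 3.5.1 Many properties and other distributions

The categories above do not depend on outcomes. The same categories can therefore serve any number of properties that share $L$ and $\sigma$, with the same guarantee for each. The errors compared in propositions 1 and 3 depend on the distribution of $\mu$ and the noise only through $r$ and $\sigma^2$. The bounds thus extend to non-Gaussian distributions with the same $r$ and independent mean-zero noise of variance $\sigma^2$, provided that $B_n$ is read as the error of the linear rule (1).

#### 3.5.2 Unknown similarity

Suppose that $L$ is itself random, always satisfies lemma 1(b), and makes $s$ integrable. The prior is then a mixture, and the Bayesian's prediction is in general nonlinear, because she learns from outcomes which objects are alike. Let the categorizer draw a network from its posterior distribution, and then draw a categorization from the corresponding $\nu_{m/\sigma^2}$.

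**Proposition 5** *For such a mixture, this categorizer's expected prediction is the Bayesian prediction, and proposition 3(a) holds with her in place of the splitting rule. So does proposition 3(b), with $s$ replaced by any almost sure upper bound on $s$.*

This procedure uses outcomes, and its successive categorizations need not be nested.

## 4 Discussion

### 4.1 Experts and Laymen

Mohlin (2011) relates the number of categories to experience, noise and variability. Here the comparison holds in the stronger sense of refinement, at every sample size. Write the prior precision as $L/\lambda$, so that $\lambda$ scales all dissimilarities.

**Corollary 1** *Fix $L$ as in lemma 1(b). Suppose two subjects follow the splitting rule, and $\lambda_1m_1(x)/\sigma_1^2\le\lambda_2m_2(x)/\sigma_2^2$ for all $x$. Their categorizations can be coupled so that the second refines the first.*

An expert can thus keep every distinction the layman makes. Mohlin (2011, section 3.3) expects successive refinement to make the end result depend on the order of observations. Under the splitting rule each subject is bound by her early splits, but the distribution of the result does not depend on that order.

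### 4.2 Heterogeneous Beliefs

Consider subjects who share a representative data base and follow the splitting rule independently. Their mean prediction is Bayesian, so a subject's error equals $B$ plus the expected variance of predictions across subjects. By proposition 3(a), this disagreement, averaged over objects, is exactly $B-\sigma^2/n$. Averaging the forecasts of $k$ subjects gives error $B+(B-\sigma^2/n)/k$.

A subject who takes her categories literally reports $\sigma^2/m(C_x)$ as her squared standard error. By lemma 2(a), the population average of this report is the Bayesian's posterior variance at $x$. On average, subjects therefore understate their error by exactly the amount of their disagreement. It also follows that mean forecasts and mean reported variances cannot distinguish this population from a Bayesian.

### 4.3 Why Use Categories?

Between splits, a categorizer reads one average per prediction and updates one per observation. Under the assumptions above, this economy costs her about a doubling of avoidable error in noisy environments or large samples. Proposition 4(b) and example 1 show two ways in which it can cost much more. Outcomes may be nearly noiseless while some rare objects resemble many categories at once. Or the environment may have a trend worth extrapolating.

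The results concern accuracy, and do not show that good categories are cheap to form. After a split the subject needs past cases to recompute two averages. Also, the transition probabilities of the splitting rule come from an existence argument, and I do not provide an efficient way to compute them.

## 5 Related Literature

The prediction model is that of Mohlin (2011, 2014), who compares categorizations with one another. Fryer and Jackson (2008) study optimal categorization with a given number of categories, and Al-Najjar and Pai (2014) explain coarse decision rules by overfitting. Jehiel and Mohlin (2025) apply the bias-variance trade-off to games. Gilboa et al. (2006) axiomatize prediction by similarity-weighted averages. Non-extrapolating priors are the Gaussian priors for which the Bayesian also predicts by a weighted average of past cases.

The closest comparison with Bayesian learning is due to Peski (2011). For priors that are symmetric in objects and properties, and under a sufficient data condition, he shows that a categorization algorithm approaches Bayesian predictions asymptotically. The present bounds concern a different class of priors. They need no symmetry, hold at each sample size, and control the ratio of errors even as both errors vanish. In psychology, Anderson (1991) and Sanborn et al. (2010) approximate Bayesian inference with a single partition, but their priors assume that the world consists of clusters.

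The closest mathematical work is Pilavcı et al. (2021), who use forests as a Monte Carlo method for graph smoothing. For a fixed signal they show that averaging within trees is unbiased for the smoother (1), which is property 4 of proposition 2 for one data base. They also compute the in-sample variance of this estimator, and proposition 3(a) could alternatively be obtained by integrating their formula against the prior. Avena and Gaudillière (2013) couple forests across parameter values by a process with both fragmentation and coalescence. Lemma 3 instead applies the theorem of Feder and Mihail (1992) in a standard way. Mondrian forests (Lakshminarayanan et al. (2014)) are another family of random partitions that are refined online with an order-independent distribution.

Factors of two are familiar from the nearest neighbor rule (Cover (1968)) and from predicting with one posterior draw. The former doubles the irreducible noise, which is excluded here. The latter does not produce categories, since a posterior draw almost surely gives different values to all objects. To my knowledge, the bounds in propositions 1 and 3(b)–(c), their sharpness, and the representation of Bayesian learning by splitting are new.

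## 6 Conclusion

For non-extrapolating Gaussian priors, Bayesian prediction is the average of categorical predictions, and the categories involved need only be refined as data accumulate. The worst-case cost of using one outcome-blind categorization in place of this average tends to a factor of two in noisy environments, and grows like the square root of the signal-to-noise ratio. A natural next step is to find an explicit and psychologically plausible splitting rule with the same guarantees.

## 7 Appendix

By rescaling outcomes, take $\sigma=1$ except in the proof of corollary 1. Let $\delta_x$ be the unit vector at $x$.

### 7.1 Preliminaries

Three facts are used repeatedly. First, $(L+Q)\mathbf 1=q$, so

$$G_qq=\mathbf 1,\qquad Q-QG_qQ=QG_qL=L-LG_qL. \tag{3}$$

Second, suppose that weights $w_t\ge0$ sum to one and do not depend on outcomes. Given the objects, the error of $\sum_tw_ty_t$ at $x$ is

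$$\mathbb E\Big(\mu(x)-\sum_tw_t\mu(x_t)\Big)^2+\sum_tw_t^2. \tag{4}$$

By convexity, the first term is at most $\sum_tw_tr(x,x_t)\le s$.

Third, let $L$ be as in lemma 1(b). Add a vertex $*$, joined to each $x$ by an edge of weight $q(x)$. The all-minors matrix-tree theorem (Chaiken (1982)) for this graph states that $\det(L+Q)$ is the sum of the weights (2), and that

$$\det(L+Q)\,G_q(x,x')=\sum_{F:\;x'\in C(F)_x}\;\prod_{e\in F}c_e\prod_{A\in C(F):\;x\notin A}q(A). \tag{5}$$

In particular, all entries of $G_q$ are nonnegative.

**Proof of Lemma 1.** Under (b), the weights in (1) are nonnegative by (5) and sum to one by (3). This gives (a).

Assume (a), and fix $x\ne x'$. Observe each $z\ne x$ exactly $M$ times, always with outcome $\delta_{x'}(z)$. The posterior mean $g$ minimizes

$$g^\top Lg+M\sum_{z\ne x}(g(z)-\delta_{x'}(z))^2 .$$

The minimum is at most $L_{x'x'}$, so $g(z)\to\delta_{x'}(z)$ for $z\ne x$ as $M\to\infty$. The first-order condition at $x$ is $(Lg)(x)=0$. Since $L_{xx}>0$, it follows that $g(x)\to-L_{xx'}/L_{xx}$. All outcomes are nonnegative, so (a) implies $L_{xx'}\le0$. The rows of $L$ sum to zero, so (b) holds with $c_{xx'}=-L_{xx'}$.

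For the entropy problem, let $\xi$ be the vector of differences from $x_0$. For each pair $e=\{x,x'\}$, write $\mu(x)-\mu(x')=b_e^\top\xi$. Given the second moment matrix $\Sigma$ of $\xi$, entropy is uniquely maximized by $N(0,\Sigma)$. It remains to maximize the strictly concave function $\log\det\Sigma$ subject to $b_e^\top\Sigma b_e\le\rho_e$. The feasible positive semidefinite matrices form a compact set that contains a small multiple of the identity. Hence there is a unique maximizer, and it is positive definite.

The constraints are linear, so the Kuhn–Tucker conditions are necessary and sufficient. They require $\Sigma^{-1}=\sum_ec_eb_eb_e^\top$ with $c_e\ge0$, and $c_e=0$ for slack constraints. Thus every maximizer satisfies (b). Conversely, a prior satisfying (b) meets these conditions for $\rho=r$. ■

**Proof of Lemma 2.** **(a)** The expectation, multiplied by $\det(L+Q)$, is the sum in (5) restricted to forests with $q(C(F)_x)>0$. If $q(x')>0$, the restriction removes nothing.

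**(b)** Use $|C|=\sum_xq(x)/q(C_x)$ and part (a).

**(c)** Write $G=G_q$. By (a),

$$\mathbb E\,D(C)=\tfrac12\sum_{x,x'}q(x)q(x')G(x,x')r(x,x').$$

Substitute $r(x,x')=\Gamma_{xx}+\Gamma_{x'x'}-2\Gamma_{xx'}$ and use (3). This gives

$$\mathbb E\,D(C)=\operatorname{tr}\left[(Q-QGQ)\Gamma\right]=\operatorname{tr}(QGL\Gamma).$$

Now $L\Gamma=I-\mathbf 1\mathbf 1^\top/|X|$ and $\mathbf 1^\top QG=\mathbf 1^\top$. The trace therefore equals $\operatorname{tr}(QG)-1=d(q)-1$. ■

**Proof of Lemma 3.** I use the following theorem of Feder and Mihail (1992); see also Lyons and Peres (2016, section 4.2). Draw a spanning tree $T$ of a finite connected multigraph with probability proportional to the product of its edge weights. If $\mathcal A$ is an increasing event that does not depend on the edge $e$, then $\Pr(\mathcal A\mid e\in T)\le\Pr(\mathcal A)$.

Let $q'=q+a\delta_x$ with $a>0$. Join $*$ to each $z$ with $q(z)>0$ by an edge of weight $q(z)$. Add one more edge $e$, of weight $a$, between $*$ and $x$. Deleting $*$ from a spanning tree leaves a forest of the network. Conversely, a forest is completed to a spanning tree by choosing one edge to $*$ from each component. Hence the components of $T$ with $*$ deleted have distribution $\nu_{q'}$. Conditional on $e\notin T$, they have distribution $\nu_q$. Both $e\in T$ and $e\notin T$ have positive probability, since $q\ne0$ and the network is connected.

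The theorem gives $\Pr(\mathcal A\mid e\in T)\le\Pr(\mathcal A\mid e\notin T)$ for all such events $\mathcal A$. By Strassen (1965), this stochastic order is realized by a coupling. That is, there are trees $T_1$ and $T_0$, distributed as $T$ given $e\in T$ and given $e\notin T$ respectively, with $T_1\setminus\{e\}\subseteq T_0$. Both trees have $|X|$ edges, so $T_1\setminus\{e\}$ is $T_0$ with one edge removed. If that edge meets $*$, the two categorizations coincide. Otherwise one category is split in two.

Let $C$ be the categorization from $T_0$. By an independent coin toss, let $C'$ be the categorization from $T_1$ with probability $\Pr(e\in T)$, and let $C'=C$ otherwise. ■

### 7.2 Ex Ante Categorizations

**Proof of Proposition 1.** The lower bound in (a) is the optimality of the Bayesian rule. For the upper bounds, put $q=np$. Let $\mu_A=\sum_{x\in A}p(x)\mu(x)/p(A)$, and let $u_A=D_A/(np(A))$ be the expected variance of $\mu$ within $A$. Note that $u_A\le s/2$. Define

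$$J(C)=\sum_{A\in C}p(A)u_A+\frac{|C|}n=\frac{D(C)+|C|}n .$$

(i) *Comparison with the Bayesian.* The function $G_m(x,x)=\max_g\{2g(x)-g^\top(L+\operatorname{diag}m)g\}$ is convex in $m$, and $\mathbb E\,m=q$. Jensen's inequality gives the familiar bound $B_n\ge d(q)/n$ (cf. Opper and Vivarelli (1999)). By lemma 2, for $C\sim\nu_q$,

$$\mathbb E\left[D(C)/n\right]\le B_n,\qquad\mathbb E\left[|C|/n\right]\le B_n. \tag{6}$$

Hence a minimizer $C^\circ$ of $J$ has $J(C^\circ)\le2B_n$.

(ii) *The error of a fixed categorization.* Suppose that the new object is in $A$ and that $m(A)=j$. If $j\ge1$, the conditional error is $u_A+(1+u_A)/j$. If $j=0$, it is at most $1+s$ by (4). In both cases it is at most $u_A+(1+s/2)h(j)$, where $h(0)=2$ and $h(j)=1/j$ otherwise. For all $j\ge0$,

$$h(j)\le\frac2{j+1},\qquad h(j)\le\frac1{j+1}+\frac3{(j+1)(j+2)} .$$

A binomial variable $j$ with mean $z$ satisfies $\mathbb E[1/(j+1)]\le1/z$ and $\mathbb E[1/((j+1)(j+2))]\le1/z^2$. Therefore

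$$p(A)\,\mathbb E\,h(m(A))\le\frac1n\min\Big\{2,\;1+\frac3{np(A)}\Big\}. \tag{7}$$

In particular, $\mathcal E_n(C)\le D(C)/n+(2+s)|C|/n$. By (6), the expectation of this bound under $\nu_{np}$ is at most $(3+s)B_n$. This proves one of the bounds in (a). It also proves (c), since applying lemma 3 one coordinate at a time couples $\nu_{np}$ and $\nu_{(n+1)p}$ so that the second categorization refines the first.

(iii) *Small categories.* Write $\|Z\|^2=\mathbb EZ^2$. Merging two categories $A$ and $A'$ changes $J$ by

$$\frac{p(A)p(A')}{p(A)+p(A')}\|\mu_A-\mu_{A'}\|^2-\frac1n .$$

Thus any two distinct categories of $C^\circ$ satisfy

$$np(A)\,\|\mu_A-\mu_{A'}\|^2\ge1. \tag{8}$$

Since $\|\mu_A-\mu_{A'}\|^2\le s$, it follows that $1/(np(A))\le s$ whenever $|C^\circ|\ge2$. Then (7) gives

$$\mathcal E_n(C^\circ)\le(1+s/2)(1+3s)J(C^\circ)\le(2+7s+3s^2)B_n .$$

This also holds if $|C^\circ|=1$, when the error is $u_X+(1+u_X)/n$. For $s\le1/3$ the factor is at most $2+8s$. For $s>1/3$ we have $3+s\le2+8s$. This completes (a).

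(iv) *Part (b).* Choose $M\ge1$ so large that $\gamma=4/M+(1+s)Me^{-M}\le\varepsilon/2$. Call $A\in C^\circ$ large if $np(A)\ge M$, and small otherwise. By (ii), a large category contributes at most

$$p(A)u_A+\frac{(1+u_A)(1+3/M)}n+\frac{(1+s)Me^{-M}}n\le(1+\gamma)\Big(p(A)u_A+\frac1n\Big)$$

to the error. Here I used $np(A)(1-p(A))^n\le Me^{-M}$ and $u_A/n\le p(A)u_A/M$. A small category contributes at most $p(A)u_A+(2+s)/n$.

It remains to count the small categories. By (8), their means are at mutual distance at least $M^{-1/2}$. Put $\delta=1/(16M)$, and pick a representative from each of the $N(\delta)$ covering sets. Replacing every object by its representative moves each category mean by at most $\frac14M^{-1/2}$. The moved means are at least $\frac12M^{-1/2}$ apart, and lie in a Euclidean ball of radius $\sqrt s$ and dimension at most $N(\delta)$. A comparison of volumes shows that there are at most $(1+4\sqrt{sM})^{N(\delta)}$ of them. Part (b) follows with $K=(2+s)(1+4\sqrt{sM})^{N(\delta)}$. ■

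### 7.3 Ex Post Categorizations

**Proof of Proposition 2.** **(a)** After one observation, $\nu_m$ is concentrated on $\{X\}$. When $x_{n+1}$ arrives, take the coupling of lemma 3 for $q=m$ and $q'=m+\delta_{x_{n+1}}$. Draw $C^{n+1}$ from the conditional distribution of $C'$ given $C=C^n$. Properties 1 and 3 follow by induction, and property 2 follows from (2). By lemma 2(a), for fixed outcomes,

$$\mathbb E\,\hat y^{C^n}(x)=\sum_ty_t\,\mathbb E\left[\frac{\mathbf 1\{x_t\in C^n_x\}}{m(C^n_x)}\right]=\sum_tG_m(x,x_t)y_t=\hat y^B(x).$$

**(b)** Every categorical prediction lies in $[\min_ty_t,\max_ty_t]$, and so does every average of such predictions. ■

**Proof of Proposition 3.** **(a)** Let $q=m=np$. By (4), the errors at the $m(A)$ observations in a category $A$ sum to $D_A+1$. Lemma 2 gives $n\mathcal E^S=\mathbb E[D(C)+|C|]=2d(q)-1$, while $nB=d(q)$.

**(b)** Fix $n+1$ objects $x_1,\dots,x_{n+1}$. Let $q$ be their counts, and put $d=d(q)$ and $q^i=q-\delta_{x_i}$. Suppose that $\mu(x_i)$ is predicted from the other $n$ observations. Let $v_i=G_{q^i}(x_i,x_i)$ be the Bayesian's error, and let $e_i$ be the error of a categorization drawn from $\nu_{q^i}$. Put $V=\sum_iv_i$. By exchangeability of the objects and property 3,

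$$(n+1)\mathcal E_n^S=\mathbb E\sum_ie_i,\qquad(n+1)B_n=\mathbb EV. \tag{9}$$

It therefore suffices to bound $\sum_ie_i$ for fixed objects.

Let $\kappa_i=G_q(x_i,x_i)$. The rank-one inversion formula gives $\kappa_i=v_i/(1+v_i)$. Hence

$$\kappa_i=v_i(1-\kappa_i),\qquad d=\sum_i\kappa_i\le V .$$

Let $\beta_i\in[0,s]$ be the part of $e_i$ that comes from the first term of (4). The remaining part is the expectation of $1/q^i(C_{x_i})$ under $\nu_{q^i}$, which is at most $v_i$ by lemma 2(a). Thus $e_i\le\beta_i+v_i$.

Passing from $q$ to $q^i$ multiplies the weight (2) by $1-1/q(C_{x_i})$. By lemma 2(a), this factor has mean $1-\kappa_i$ under $\nu_q$. Therefore

$$(1-\kappa_i)\,\nu_{q^i}(C)=\Big(1-\frac1{q(C_{x_i})}\Big)\nu_q(C). \tag{10}$$

Suppose that $A=C_{x_i}$ holds $j\ge2$ of the $n+1$ observations, and let $\bar\mu_A$ be the mean of $\mu$ over them. The difference between $\mu(x_i)$ and the mean over the other $j-1$ observations is $\frac j{j-1}(\mu(x_i)-\bar\mu_A)$. Also, $\sum_{i:x_i\in A}\mathbb E(\mu(x_i)-\bar\mu_A)^2=D_A$, and $D_A=0$ if $q(A)=1$. Summing over $i$, and using (10) and lemma 2(c),

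$$\sum_i(1-\kappa_i)\beta_i=\mathbb E_{\nu_q}\sum_{A:\,q(A)\ge2}\frac{q(A)}{q(A)-1}D_A=d-1+H, \tag{11}$$

where

$$H=\mathbb E_{\nu_q}\sum_{A:\,q(A)\ge2}\frac{D_A}{q(A)-1}.$$

Consequently

$$\sum_ie_i\le2V+H+\sum_i\kappa_i\beta_i. \tag{12}$$

Lemma 2(c) gives $H\le d$, so the sum in (11) is at most $2d$. Moreover, $D_A/(q(A)-1)$ is half the average of $r$ over pairs of distinct observations in $A$. Lemma 2(b) therefore gives $H\le sd/2$. Together,

$$H\le\min\{1,s/2\}\,V\le\tfrac12\min\{s,\sqrt{2s}\}\,V .$$

The last term of (12) is at most $sd\le sV$. Since $\kappa_i\le\sqrt{\kappa_i}=\sqrt{v_i(1-\kappa_i)}$, the Cauchy–Schwarz inequality also gives

$$\sum_i\kappa_i\beta_i\le\Big(\sum_i(1-\kappa_i)\beta_i\Big)^{1/2}\Big(\sum_iv_i\beta_i\Big)^{1/2}\le\sqrt{2d\cdot sV}\le\sqrt{2s}\,V .$$

Insert these bounds in (12) and use (9).

**(c)** I bound the last two terms of (12) differently. Partition $X$ into $N=N(\varepsilon/16)$ covering sets. Separating the pairs with $r\le\varepsilon$ from the rest, and using lemma 2(a) and (b),

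$$H\le\frac{\varepsilon d}2+\frac s2\sum_{z,z':\,r(z,z')>\varepsilon}q(z)q(z')G_q(z,z'). \tag{13}$$

Let $S$ and $S'$ be covering sets that contain points $x\in S$ and $x'\in S'$ with $r(x,x')>\varepsilon$. Put $g=\Gamma(\delta_{x'}-\delta_x)/r(x,x')$. Then $g(x')-g(x)=1$ and $g^\top Lg=1/r(x,x')<1/\varepsilon$. By Cauchy–Schwarz, $|g(z)-g(z')|^2\le r(z,z')/r(x,x')$. So $g$ varies by at most $1/4$ within a covering set, and differs by at least $1/2$ between $S$ and $S'$. Using (3) and the nonnegativity of the entries of $G_q$,

$$\begin{aligned}\frac14\sum_{z\in S,\,z'\in S'}q(z)q(z')G_q(z,z')&\le\frac12\sum_{z,z'\in X}q(z)q(z')G_q(z,z')\,(g(z)-g(z'))^2\\&=g^\top(L-LG_qL)g\le\frac1\varepsilon .\end{aligned}$$

There are at most $N^2$ ordered pairs $(S,S')$, so (13) gives $H\le\varepsilon d/2+2sN^2/\varepsilon$.

Next, $\kappa_i\beta_i=v_i(1-\kappa_i)\beta_i$. By (11), the indices with $v_i\le\varepsilon$ contribute at most $2\varepsilon d$ to $\sum_i\kappa_i\beta_i$. Suppose the covering set of $x_i$ holds at least $2/\varepsilon$ other observations. Their mean has error at most $\varepsilon/16+\varepsilon/2$ by (4), and so $v_i\le\varepsilon$. Hence at most $N(1+2/\varepsilon)\le3N/\varepsilon$ indices have $v_i>\varepsilon$, and each contributes at most $s$. Now (12) yields

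$$\sum_ie_i\le\left(2+\tfrac52\varepsilon\right)V+\frac{5sN^2}\varepsilon ,$$

and (9) completes the proof. ■

### 7.4 Sharpness and Extensions

**Proof of Proposition 4.** **(a)** Take $k$ equally likely objects and $n=k\ell$. Let the means be the level plus independent $N(0,1/\ell)$ terms. Then $L=\ell(I-\mathbf 1\mathbf 1^\top/k)$, which satisfies lemma 1(b), and $s=2/\ell$.

If $m=\ell\mathbf 1$, then $D_A=|A|-1$ for every $A$. Every categorization then has error $(D(C)+|C|)/n=1/\ell$. Also $d(m)=1+(k-1)/2$, so the Bayesian's error is $(k+1)/(2k\ell)$.

For general positive counts, $\ell$ times the conditional error of a given categorization is a continuous function of $m/\ell$ that does not otherwise depend on $\ell$. The same holds for the Bayesian. For her, this quantity is at most $\ell(s+1/n)\le3$ for all counts, by comparison with the overall mean. As $\ell\to\infty$, we have $m/\ell\to\mathbf 1$ in probability. There are finitely many categorizations, so the least outcome-blind error divided by $B_n$ has lower limit at least $2k/(k+1)$. Choose first $k$ and then $\ell$ large.

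**(b)** Let $X=\{0,1,\dots,k\}$, with the differences $\mu(j)-\mu(0)$ independent $N(0,k^2)$. The network is a star with center $0$, and $s=2k^2$. Let $p(0)=1/n$ and $p(1)=1/2$, and divide the remaining probability equally. For large $n$, every object has probability at least $1/n$.

The event that $m(0)=0$ and $m(1)\ge n/3$ has probability tending to $1/\mathrm e$. On this event, consider any categorization. If two leaves share a category, they receive the same prediction, so their errors sum to at least $\frac12\cdot2k^2=k^2$. Otherwise the category of $0$ contains at most one leaf. The prediction for $0$ is then either the mean outcome of a single leaf or the overall mean. In both cases some leaf has total weight at least $1/3$, so by independence the error at $0$ is at least $k^2/9$. Hence every outcome-blind procedure has error at least $(1-o(1))k^2/(9\mathrm e\,n)$.

Now predict each leaf by its own mean outcome, and the center by the average of the $k$ leaf means. If some leaf is unobserved, which has exponentially small probability, use the overall mean. When all leaves are observed, the conditional error is

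$$\sum_{j=1}^k\frac{p(j)}{m(j)}+\frac1n\Big(k+\frac1{k^2}\sum_{j=1}^k\frac1{m(j)}\Big).$$

By (7), it follows that $B_n\le(2k+o(1))/n$. Since $18\mathrm e<50$, the ratio is at least $k/50\ge\sqrt s/75$ for large $n$. ■

**Proof of Proposition 5.** Let $I$ consist of the past objects, the new object $x$, and the differences $y_t-y_1$. Define

$$g=y_1+\mathbb E[\mu(x)-y_1\mid I],\qquad g_L=y_1+\mathbb E[\mu(x)-y_1\mid I,L].$$

These are the predictions of the Bayesian and of a Bayesian who is told $L$. Call their errors $B$ and $\bar B\le B$. Let $\hat y$ be the categorizer's prediction. Let $\tilde y$, with error $\bar{\mathcal E}$, be the prediction she would make if she used the true network.

Given $I$, the drawn network and the true network have the same distribution, and hence so do $\hat y-g$ and $\tilde y-g$. By proposition 2, $\tilde y-g_L$ has mean zero given $(I,L)$. It follows that $\hat y-g$ has mean zero given $I$, which is the first claim. Orthogonality of conditional expectations gives

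$$\begin{aligned}\mathbb E(\hat y-\mu(x))^2&=B+\mathbb E(\tilde y-g)^2\\&=B+\mathbb E(\tilde y-g_L)^2+\mathbb E(g_L-g)^2\\&=B+(\bar{\mathcal E}-\bar B)+(B-\bar B)=2B+(\bar{\mathcal E}-2\bar B).\end{aligned}$$

The same identity holds conditional on the past objects. Apply proposition 3(a) or 3(b) for each value of $L$, and use $\bar B\le B$. ■

**Proof of Corollary 1.** A forest with $k$ components has $|X|-k$ edges. Up to normalization, dividing all $c_e$ by $\lambda$ therefore has the same effect on (2) as multiplying $q$ by $\lambda$. So subject $i$'s categorization has distribution $\nu_{\lambda_im_i/\sigma_i^2}$ for the network of $L$. Apply lemma 3 one coordinate at a time. ■
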